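\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hist}{\mathcal{F}_t}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{Sharp Discounted Regret Bounds for\\ Satisficing Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisficing Thompson sampling (STS) settles for an $\epsilon$-optimal action when an optimal one would take too long to learn. For the infinitely-armed bandit with noisy rewards, Russo, Tse and Van Roy bounded its discounted regret by $\epsilon T+\tilde O(\sqrt{T/\delta})$, where $T$ is the effective horizon and $\delta$ is the prior probability that an arm is $\epsilon$-optimal. For the same algorithm and assumptions we prove the bound $2\epsilon T+12\log(1+\delta T)/\delta$, and show that it is tight up to a universal constant. For Bernoulli rewards with a uniform prior, the guarantee for the best tolerance improves from $\tilde O(T^{2/3})$ to the exact asymptotic value $\sqrt{2T\log\log T}$. We also compare tuned STS with the Bayes-optimal policy, prior by prior. It loses a factor $O(\log T)$ for Bernoulli arms whose best mean is one, which is sharp, and $O(\log^3T)$ for any family with monotone likelihood ratios.
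\end{abstract}

\section{Introduction}

Think of a music service choosing stations for a new listener. The catalogue is practically unlimited and the listener may leave at any moment, so the service should look for a station that is good enough and then stay with it. Its feedback is noisy, since a listener sometimes skips a song on a station she likes. How much does this noise add to the cost of the search? A designer who overestimates the cost will set the bar for ``good enough'' too low, and the listener will pay for that in every later period.

Russo, Tse and Van Roy \cite{rtv} proposed satisficing Thompson sampling (STS) for such problems, and their analysis suggests that noise is expensive. Let $\alpha$ be the discount factor and $T=1/(1-\alpha)$. Suppose there are infinitely many arms, rewards lie in $[0,1]$, and the mean rewards are drawn independently from a prior with support $[0,1]$. If an arm is $\epsilon$-optimal with prior probability $\delta$, their Theorem~5 bounds the discounted regret of STS by
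\begin{equation}\label{eq:old}
\epsilon T+\sqrt{\frac{\big(6+\frac4\delta+\frac2\delta\log\frac1{1-\alpha^2}\big)\big(1+\log\frac1\delta\big)}{1-\alpha^2}}
=\epsilon T+\tilde O\big(\sqrt{T/\delta}\big).
\end{equation}
For the uniform prior this is at best of order $T^{2/3}$, whereas they obtain $\sqrt T$ without noise.

We show that this polynomial gap comes from the analysis. Under the same assumptions, the regret of STS is at most
\begin{equation}\label{eq:new}
2\epsilon T+\frac{12\log(1+\delta T)}{\delta},
\end{equation}
and this is its worst-case regret up to a universal constant. A sharper form keeps the coefficient of $\epsilon T$ equal to one. For the uniform-Bernoulli problem we find the regret of optimally tuned STS exactly to leading order. We also give a bound for arbitrary priors with dependent actions, and we compare STS with the Bayes-optimal policy without any regularity assumption on the prior. The proofs rest on one observation. Imagine a sequential test that watches each action and eventually rejects the poor ones. STS does not run the test, but it plays a rejected action only as often as the test has rejected the action that STS is trying to learn. Every good test therefore yields a regret bound.

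The closest later work is that of Russo and Van Roy \cite{rv22}, who replace entropy by mutual information and allow a best mean below one. Their bound on the regret in excess of $\epsilon T$ is again $\tilde O(\sqrt{T/\delta})$, and they give a matching worst-case lower bound. Our results show that such a lower bound needs the satisfactory level of reward to stay away from one. That rewards with mean near one have small variance was exploited by Wang, Audibert and Munos \cite{wang}. For priors with polynomial tails, purpose-built policies attain the optimal finite-horizon rate and even the optimal constant \cite{berry,bonald,chan}. Our tests resemble their rules for discarding arms. Under discounting the Gittins index policy is exactly optimal \cite{gittins}, so our question is how much the general-purpose algorithm STS gives up. The use of confidence bounds to analyze posterior sampling is due to Russo and Van Roy \cite{rv14}, and Bubeck and Liu \cite{bl} refined it to remove a logarithm. Bubeck and Sellke \cite{bs} proved bounds for Thompson sampling with finitely many actions that scale with the optimal loss. Sellke and Valiant \cite{sv}, settling a conjecture of Guha and Munagala \cite{gm}, showed that with independent arms Thompson sampling makes at most twice as many mistakes as any policy. That result counts plays of all but one designated arm and does not compare regrets. Constant satisficing regret is known for other algorithms when the best arm clears a given threshold by a margin \cite{feng}. We assume no margin.

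\section{Problem Formulation}

We use the Bayesian model of \cite{rtv}. In period $t=0,1,\ldots$ an agent picks $A_t\in\A$ based on the history $\hist$ and on independent randomness. It observes an outcome $Y_{t,A_t}$, which determines a reward. Given an unknown random parameter $\theta$, the outcome vectors $Y_t$ are iid. Action $a$ has mean reward $\mu(a,\theta)\in[0,1]$, and $R^*=\sup_a\mu(a,\theta)$. Rewards lie in $[0,1]$ except in Theorem~\ref{thm:mlr}. One minus a reward is called a \emph{loss}.

Fix $\alpha\in(0,1)$ and put $T=1/(1-\alpha)$. The regret of a policy is
\[
\E\left[\sum_{t=0}^\infty\alpha^t\big(R^*-\mu(A_t,\theta)\big)\right].
\]
This is also the undiscounted regret over an independent horizon $H$ with $\Prob(H>t)=\alpha^t$, whose mean is $T$. We write $\Opt$ for the infimum of the regret over all policies. Logarithms are natural.

In the \emph{infinitely-armed bandit}, $\A=\{1,2,\ldots\}$, the arms' outcome distributions are drawn iid from a prior, and all outcomes are independent given these distributions. Arm $a$ has mean reward $\theta_a$ and gap $\Delta_a=R^*-\theta_a$. Here $R^*$ is almost surely the largest point in the support of $\theta_1$. We set
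\[
\delta=\delta(\epsilon)=\Prob(\Delta_1\le\epsilon).
\]
Under the assumptions of \eqref{eq:old}, $R^*=1$.

\section{The Algorithm}\label{sec:alg}

Given a tolerance $\epsilon\ge0$, call an action \emph{satisfactory} under $\theta$ if its mean reward is within $\epsilon$ of the supremum under $\theta$. One period of STS has three steps.
\begin{enumerate}
\item Draw $\hat\theta_t$ from the posterior distribution of $\theta$.
\item If some action played before is satisfactory under $\hat\theta_t$, play the one among these that was first played earliest.
\item Otherwise play a new action.
\end{enumerate}
In \cite{rtv} the new action is an optimal one for $\hat\theta_t$, or any fresh arm in the infinitely-armed bandit. Our bounds do not depend on this choice. We write $\Reg(\epsilon)$ for the regret of STS.

\medskip\noindent{\bf Probability matching.}
Let $\tilde A$ be the first action played by STS that is satisfactory under the true $\theta$, if there is one. Since $\hat\theta_t$ and $\theta$ have the same law given $\hist$, we have, as noted in \cite{rtv},
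\begin{equation}\label{eq:match}
\Prob(A_t=a\mid\hist)=\Prob(\tilde A=a\mid\hist)\quad\text{for every $a$ played before period $t$.}
\end{equation}

\noindent{\bf A cascade of offers.}
In the infinitely-armed bandit the posterior is a product measure. If we number the arms in order of first play, STS can be described as follows. Each period is offered to arm 1, then to arm 2, and so on until an arm accepts it. A fresh arm always accepts. Any other arm accepts with the posterior probability that it is satisfactory. An arm's answers depend only on its own data, so much of the analysis reduces to a single arm.

\section{Example: The Uniform-Bernoulli Bandit}

Let there be infinitely many arms with Bernoulli rewards and means uniform on $[0,1]$, so that $\delta=\epsilon$. The next theorem, like all our results, is proved in the appendix.

\begin{thm}\label{thm:uniform}
In the uniform-Bernoulli bandit, as $T\to\infty$,
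\[
\inf_{\epsilon>0}\Reg(\epsilon)=(1+o(1))\sqrt{2T\log\log T}.
\]
The tolerance $\epsilon=\sqrt{2(\log\log T)/T}$ attains this value to leading order.
\end{thm}

Here is the intuition for the iterated logarithm. STS meets a satisfactory arm after about $1/\epsilon$ arms. After $j$ straight successes that arm accepts with probability about $j\epsilon$, so it declines about $\epsilon^{-1}\log(1/\epsilon)$ periods before it is established. Each later arm takes on average a fraction $\epsilon$ of the periods that reach it. The declined periods therefore reach about $\epsilon^{-1}\log\log(1/\epsilon)$ further arms, each of which costs about one failure. The tolerance balances this cost against $\epsilon T/2$.

\section{A General Regret Bound}

In the example, the cost of learning is proportional to the number of arms tried. A bound of this kind holds in every problem. Let $\kappa$ be the expected number of distinct actions that STS plays in the first $H$ periods, and let
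\[
v=\E[1-R^*]+\epsilon
\]
be the expected loss at the satisfactory level.

\begin{thm}\label{thm:general}
For any action set, any prior and any $\epsilon\ge0$,
\[
\Reg(\epsilon)\le\epsilon T+22\sqrt{v\kappa T}+96\kappa .
\]
\end{thm}

When $R^*=1$ the bound is $O(\epsilon T+\kappa)$, so there is no separate term of order $\sqrt T$. With $K$ actions and $\epsilon=0$, STS is Thompson sampling with a particular tie-breaking rule, and the bound is $O(\sqrt{KT\,\E[1-R^*]}+K)$. The corresponding bound in \cite{bs} has extra logarithmic factors, although it also covers losses that are not iid. Theorem~\ref{thm:general} complements the information-ratio bound of \cite{rtv}, which applies to every policy and remains the better tool when one action reveals much about many others.

\section{Analysis of the Infinitely-Armed Bandit}

\subsection{Upper Bound}

In the infinitely-armed bandit the cascade lets us bound $\kappa$. It also lets us choose a different test for each arm, which improves the middle term of Theorem~\ref{thm:general}. This gives our main result.

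\begin{thm}\label{thm:main}
In any infinitely-armed bandit and for any $\epsilon>0$,
\begin{equation}\label{eq:main}
\Reg(\epsilon)\le\epsilon T+5\sqrt{\frac{vT}{\delta}}+3\kappa
\qquad\text{and}\qquad
\kappa\le1+\frac{\log(1+\delta T)}{\delta}.
\end{equation}
If $R^*=1$, then $v=\epsilon$ and
\[
\Reg(\epsilon)\le2\epsilon T+\frac{12\log(1+\delta T)}{\delta}.
\]
In that case $\kappa$ also has a bound free of $T$. With $\delta'=\delta(\epsilon/4)$ and $J=\E[\Delta_1^{-1}\one\{\Delta_1>\epsilon\}]$,
\begin{equation}\label{eq:free}
\kappa\le1+\frac4{\delta'}+\frac1\delta\log\Big(1+\frac{32J\delta}{\delta'}\Big).
\end{equation}
\end{thm}

To see the effect on rates, suppose $R^*=1$ and $\delta(x)$ lies between two constant multiples of $x^\beta$ on $(0,1]$. Then $J$ is bounded if $\beta>1$ and is $O(\log(1/\epsilon))$ if $\beta=1$. The tolerance $\epsilon=(\lambda_T/T)^{1/(\beta+1)}$ gives
\begin{equation}\label{eq:rates}
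\Reg(\epsilon)=O\Big(T^{\frac\beta{\beta+1}}\lambda_T^{\frac1{\beta+1}}\Big),
\qquad
\lambda_T=\begin{cases}1&\beta>1,\\ \log\log T&\beta=1,\\ \log T&\beta<1.\end{cases}
\end{equation}
The best exponent available from \eqref{eq:old} is $(\beta+1)/(\beta+2)$, which is larger for every $\beta$.

\subsection{A Matching Lower Bound}

No bound on STS in terms of $\epsilon$, $\delta$ and $T$ can improve on \eqref{eq:new} by more than a constant in the following range.

\begin{thm}\label{thm:lower}
Let $T\ge2$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/4]$. There is an infinitely-armed Bernoulli bandit whose prior has support $[0,1]$ and satisfies $\delta(\epsilon)=\delta$, for which
\[
\Reg(\epsilon)\ge\frac1{26}\Big(\epsilon T+\frac{\log(1+\delta T)}{\delta}\Big).
\]
\end{thm}

\subsection{Comparison with the Bayes-Optimal Policy}

A worst-case bound leaves open whether STS does well on a given prior. The next two results address this. They allow priors that have atoms or gaps, or that depend on $T$.

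\begin{thm}\label{thm:bernoulli}
Consider infinitely-armed Bernoulli bandits with $R^*=1$.
\begin{enumerate}
\item[(a)] For every prior, the tolerance $\epsilon=2(\Opt+1)/T$ satisfies $1/\delta(\epsilon)\le4(\Opt+1)$ and
\[
\Reg(\epsilon)\le54\log(1+T)\,(\Opt+1).
\]
\item[(b)] There is a constant $c>0$ such that, for all large $T$, some prior with support $[0,1]$ has $\inf_{\epsilon\ge0}\Reg(\epsilon)\ge c\log T\,(\Opt+1)$.
\end{enumerate}
\end{thm}

For the priors in \eqref{eq:rates} with Bernoulli rewards, the first inequality in (a) gives $\Opt=\Omega(T^{\beta/(\beta+1)})$. So the exponent in \eqref{eq:rates} is optimal among all policies, and for $\beta>1$ STS is within a constant factor of $\Opt$.

At the price of two more logarithms we can drop the assumptions that rewards are binary and that $R^*=1$. Say that the arms have \emph{monotone likelihood ratios} if an arm with mean reward $s$ has real outcomes with a strictly positive density $f_s$ relative to a fixed measure, and $f_{s'}/f_s$ is nondecreasing whenever $s'>s$. Means must lie in $[0,1]$, but rewards may be unbounded. Gaussian arms with a common variance are an example.

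\begin{thm}\label{thm:mlr}
In every infinitely-armed bandit with monotone likelihood ratios, there is a tolerance $\epsilon\in[0,2\,\Opt/T]$ with
\[
\Reg(\epsilon)\le14(1+\log T)^3\,\Opt+1.
\]
\end{thm}

\section{Conclusion}

In the infinitely-armed model for which STS was first analyzed, the cost of its search grows only logarithmically with the horizon, and we have determined its worst-case regret up to a constant. With a suitable tolerance, STS is within logarithmic factors of the Bayes-optimal policy for every prior in two broad classes. We do not know whether the exponent 3 in Theorem~\ref{thm:mlr} is sharp. It would also be useful to bound $\kappa$ when actions are dependent, since Theorem~\ref{thm:general} turns any such bound into a regret guarantee.

\appendix

\section{Preliminaries: Sequential Tests and the Cascade}

We start with the tests. Let $X_1,X_2,\ldots$ be iid losses in $[0,1]$ with mean $m$, and let $L_n=X_1+\dots+X_n$. For $z\ge0$ and $b>0$ define
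\[
\tau(z,b)=\min\{n\ge1:L_n\ge b+nz\},
\]
with $\min\emptyset=\infty$. The following estimates are standard.

\begin{lemma}\label{lem:test}
(i) If $m>z$, then $\E\,\tau(z,b)\le(b+1)/(m-z)$.

(ii) If $m\le y$ and $y,s>0$, then $\Prob(\tau(y+s,b)<\infty)\le(1+2s/y)^{-b}$.
\end{lemma}

\begin{proof}
(i) By Wald's identity, $(m-z)\E[\tau\wedge n]=\E[L_{\tau\wedge n}-z(\tau\wedge n)]\le b+1$. Let $n\to\infty$.

(ii) Let $\lambda=\log(1+2s/y)$. Since $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we have $\lambda\ge2s/(y+s)$. By convexity,
\[
\E e^{\lambda X_1}\le e^{y(e^\lambda-1)}=e^{2s}\le e^{\lambda(y+s)}.
\]
Thus $e^{\lambda(L_n-n(y+s))}$ is a nonnegative supermartingale starting at one. It reaches $e^{\lambda b}$ with probability at most $e^{-\lambda b}$.
\end{proof}

The rest of this section concerns the infinitely-armed bandit with $\delta>0$. Give each arm in advance an infinite sequence of outcomes, and a sequence of independent uniform variables that decide its answers to successive offers. For a generic arm we drop the index and write
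\[
G=\{\Delta\le\epsilon\},\qquad D=(\Delta-\epsilon)_+,\qquad p_j=\Prob(G\mid\text{first $j$ outcomes}).
\]
Let $N(n)$ be the number of offers that the arm accepts among its first $n$. During the first $H$ periods arm $a$ receives $M_a$ offers, where
\[
M_1=H,\qquad M_{a+1}=M_a-N_a(M_a).
\]
The variables $M_1,\ldots,M_a$ are independent of the data of arm $a$. Hence for measurable $f\ge0$,
\begin{equation}\label{eq:sum}
\E\sum_{t\ge0}\alpha^tf(\Delta_{A_t})=\sum_{a\ge1}\E\,c_f(M_a),\qquad\text{where } c_f(n)=\E[f(\Delta)N(n)].
\end{equation}
Also $\kappa=\sum_a\Prob(M_a\ge1)$.

A \emph{test} is a stopping time of one arm's outcome sequence, with values in $\{1,2,\ldots,\infty\}$. It may use independent randomness. The next lemma turns tests into bounds on STS.

\begin{lemma}\label{lem:convert}
For $n\ge1$ we have $\E N(n)=1+\delta(n-1)$. For any measurable family of tests $(\sigma_x)_{0<x<1}$,
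\[
\E[DN(n)]\le\int_0^1\Big(\E\big[\one\{D>x\}(\sigma_x\wedge n)\big]+n\delta\,\Prob(\sigma_x<\infty\mid G)\Big)dx.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_s$ be generated by the arm's first $s$ answers, the outcomes they revealed, and the independent randomness of a test $\sigma$. For $s\ge1$, offer $s+1$ is accepted with conditional probability $p_{N(s)}=\Prob(G\mid\mathcal G_s)$. This has mean $\delta$, which proves the first claim. Since $\{N(s)\ge\sigma\}\in\mathcal G_s$,
\[
\E(N(n)-\sigma)_+=\sum_{s=1}^{n-1}\E\big[\one\{N(s)\ge\sigma\}\Prob(G\mid\mathcal G_s)\big]
=\sum_{s=1}^{n-1}\Prob(G,\,N(s)\ge\sigma)\le n\Prob(G,\,\sigma<\infty).
\]
Now take expectations in
\[
\one\{D>x\}N(n)\le\one\{D>x\}(\sigma_x\wedge n)+(N(n)-\sigma_x)_+
\]
and integrate over $x$.
\end{proof}

\begin{lemma}\label{lem:onearm}
If rewards lie in $[0,1]$ and $\epsilon>0$, then $\E[DN(n)]\le3+2.4\sqrt{v\delta n}$ for all $n\ge1$.
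\end{lemma}

\begin{proof}
Take $\sigma_x=\tau(v+x/2,b)$ with $b>1$, and condition on the arm's outcome distribution. If $D>0$, the mean loss is $v+D$, and Lemma~\ref{lem:test}(i) gives
\begin{equation}\label{eq:cost}
\int_0^D\E\,\sigma_x\,dx\le\int_0^D\frac{b+1}{D-x/2}\,dx=2(b+1)\log2.
\end{equation}
On $G$ the mean loss is at most $v$, and Lemma~\ref{lem:test}(ii) gives
\begin{equation}\label{eq:error}
\int_0^1\Prob(\sigma_x<\infty)\,dx\le\int_0^\infty(1+x/v)^{-b}dx=\frac v{b-1}.
\end{equation}
By Lemma~\ref{lem:convert}, $\E[DN(n)]\le2(b+1)\log2+v\delta n/(b-1)$. Take $b=1+\sqrt{v\delta n}$.
\end{proof}

Next we bound how far the offers travel.

\begin{lemma}\label{lem:cascade}
Start the cascade with a number of offers $M_1$ that is independent of the arms and has mean at most $w$. Then for $0<r\le1$,
\[
\sum_a\E M_a^r\le\frac{w^r}{r\delta},\qquad
\sum_a\Prob(M_a\ge1)\le1+\frac{\log(1+\delta w)}\delta.
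\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:convert} gives
\begin{equation}\label{eq:drift}
\E[M_{a+1}\mid M_1,\ldots,M_a]=(1-\delta)(M_a-1)_+.
\end{equation}
So $\E M_a\le(1-\delta)^{a-1}w$. The first bound follows from Jensen's inequality and $(1-\delta)^r\le1-r\delta$.

The second bound is trivial if $\delta=1$. Otherwise let $\ell=-\log(1-\delta)\ge\delta$ and
\[
\phi(n)=\log\Big(1+\frac{\delta n}{1-\delta}\Big)=\ell+\log(1+\delta(n-1)).
\]
On $\{M_a\ge1\}$, concavity and \eqref{eq:drift} give
\[
\E[\phi(M_{a+1})\mid M_a]\le\phi\big((1-\delta)(M_a-1)\big)=\phi(M_a)-\ell.
\]
On $\{M_a=0\}$ both values of $\phi$ vanish. Since $\phi\ge0$, summing over $a$ gives $\ell\sum_a\Prob(M_a\ge1)\le\phi(w)\le\ell+\log(1+\delta w)$.
\end{proof}

Combining \eqref{eq:sum}, the case $r=1$ and $N(n)\le n$, we get for every Borel set $S$
\begin{equation}\label{eq:class}
\E\sum_{t\ge0}\alpha^t\one\{\Delta_{A_t}\in S\}\le\Prob(\Delta\in S)\,\frac T\delta.
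\end{equation}

\begin{lemma}\label{lem:free}
If rewards lie in $[0,1]$, $R^*=1$ and $\epsilon>0$, then \eqref{eq:free} holds.
\end{lemma}

\begin{proof}
If $J=0$, then $\delta=1$ and $\kappa=1$, so assume $J>0$. An arm's mean loss is now $\Delta$. Let $W$ be the total number of offers it declines out of an infinite sequence. Put $B_j=\{L_j\le j\epsilon/2\}$ and $B=\bigcap_{j\ge1}B_j$. The maximal inequality for the reverse martingale $L_j/j$ gives $\Prob(B^c\mid\Delta)\le2\Delta/\epsilon$. Hence $\Prob(G\cap B)\ge\delta'/2$.

Given the arm's distribution and outcomes, the number of offers declined between its $j$th and $(j+1)$th plays has mean $(1-p_j)/p_j$. On $G$ we have $p_j>0$ almost surely. Conditioning on the first $j$ outcomes,
\[
\E[W\one_{G\cap B}]\le\sum_{j\ge1}\E\Big[\one_G\one_{B_j}\frac{1-p_j}{p_j}\Big]
\le\sum_{j\ge1}\E[\one_{B_j}(1-p_j)]=\sum_{j\ge1}\Prob(G^c\cap B_j).
\]
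For $\Delta>\epsilon$, the multiplicative Chernoff bound gives $\Prob(B_j\mid\Delta)\le e^{-j\Delta/8}$. So the last sum is at most $8J$. With $w=32J/\delta'$, Markov's inequality yields
\[
\Prob(W\le w)\ge\delta'/2-8J/w=\delta'/4.
\]
Let $I$ be the first arm with $W_I\le w$. Then $\E I\le4/\delta'$ and $M_{I+1}\le w$. The arms after $I$ are iid and independent of $M_{I+1}$. By Lemma~\ref{lem:cascade}, the expected number of them that are played is at most $1+\log(1+\delta w)/\delta$.
\end{proof}

Our last lemma serves the lower bounds. Let $k_t$ be the expected number of arms played before period $t$.

\begin{lemma}\label{lem:open}
For all $t\ge0$ we have $k_{t+1}-k_t\ge1-\delta t$. Suppose further that $T\ge2$, that $1\le t_0\le\lceil T\rceil$, and that $p_j\le3/4$ almost surely for $1\le j\le t_0$. Then
\[
\Reg(\epsilon)\ge\frac{\E\Delta}4\cdot\frac{\log(1+2\delta t_0)}{2\delta}.
\]
\end{lemma}

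\begin{proof}
Let $q_a=\Prob(\Delta_a\le\epsilon\mid\hist)$, and let sums and products run over the arms played before period $t$. Then $k_{t+1}-k_t=\E\prod(1-q_a)$. Whether an arm has been played is independent of its own distribution, so $\E\sum q_a=\delta k_t\le\delta t$. The first claim follows from $\prod(1-q_a)\ge1-\sum q_a$.

For the second, use $1-q\ge e^{-2q}$ on $[0,3/4]$. For $t<t_0$, Jensen's inequality gives $k_{t+1}-k_t\ge e^{-2\delta k_t}$, and so
\[
e^{2\delta k_{t+1}}\ge e^{2\delta k_t}\big(1+2\delta(k_{t+1}-k_t)\big)\ge e^{2\delta k_t}+2\delta.
\]
Thus $k_{t_0}\ge\log(1+2\delta t_0)/(2\delta)$. Each first play has expected gap $\E\Delta$, and $\alpha^t\ge(1-1/T)^T\ge1/4$ for $t<t_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}: The Uniform-Bernoulli Bandit}

Tolerances above one give the same policy as $\epsilon=1$, so assume $\epsilon\le1$. Then $v=\delta=\epsilon$. Write $\Lambda=\log\log T$ and $c(n)=\E[\Delta N(n)]$. Let $F$ be the index of an arm's first zero reward. We have $\E[F\mid\Delta]=1/\Delta$ and $\Prob(F>h)=1/(h+1)$ for integers $h\ge0$.

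\begin{lemma}\label{lem:unif}
For $n\ge1$ and $u=\epsilon^2n$, we have $c(n)\le1+u/2+13(u^{1/2}+u^{3/4})$.
\end{lemma}

\begin{proof}
Suppose $u\ge1$ and put $\eta=u^{-1/4}$. On $\{\Delta\le(1+\eta)\epsilon\}$ use $N(n)\le n$. On the complement use $\Delta\le(1+1/\eta)D$ and Lemma~\ref{lem:onearm}. This gives
\[
c(n)\le(1+\eta)^2u/2+(1+1/\eta)(3+2.4\sqrt u)\le u/2+13u^{3/4}.
\]

Suppose $u<1$ and put $h=\lceil u^{-1/2}\rceil$. If $F\le h$, let $\sigma_x=F$. Otherwise let $\sigma_x=h+\tau_x$, where $\tau_x$ is the test $\tau(\epsilon+x/2,2)$ applied to the outcomes after the $h$th. Then $\sigma_x\le F+\one\{F>h\}\tau_x$, and $\Prob(F\le h\mid G)\le h\epsilon$. Apply Lemma~\ref{lem:convert}, using \eqref{eq:cost} and \eqref{eq:error} with $b=2$:
\[
\E[DN(n)]\le\E[DF]+\frac{6\log2}{h+1}+n\epsilon(h\epsilon+\epsilon)\le1+8\sqrt u.
\]
Finally, $\Delta\le D+\epsilon$ and $\epsilon\,\E N(n)\le\epsilon+u\le2\sqrt u$.
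\end{proof}

\begin{proof}[Proof of the upper bound]
By \eqref{eq:sum} and Lemmas~\ref{lem:cascade} and~\ref{lem:unif},
\[
\Reg(\epsilon)\le\kappa+\frac{\epsilon T}2+\frac{26}\epsilon\Big((\epsilon^2T)^{1/2}+(\epsilon^2T)^{3/4}\Big).
\]
Take $\epsilon=\sqrt{2\Lambda/T}$. In Lemma~\ref{lem:free} we have $\delta'=\epsilon/4$ and $J=\log(1/\epsilon)$, so $\kappa\le(\Lambda+O(1))/\epsilon$. Therefore
\[
\Reg(\epsilon)\le\frac{2\Lambda+O(\Lambda^{3/4})}\epsilon=(1+o(1))\sqrt{2T\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
By \eqref{eq:class} with $S=[0,x]$,
\[
\E\sum_t\alpha^t(\Delta_{A_t}\wedge\epsilon)\ge\int_0^\epsilon\Big(T-\frac{xT}\epsilon\Big)dx=\frac{\epsilon T}2.
\]
Hence
\begin{equation}\label{eq:split}
\Reg(\epsilon)\ge\frac{\epsilon T}2+\E\sum_t\alpha^tD_{A_t}.
\end{equation}
This settles the case $\epsilon\ge T^{-1/2}\log T$. If $\epsilon\le T^{-1/2}/\log T$, Lemma~\ref{lem:open} shows that each period $t\le\frac12\sqrt T\log T$ goes to a new arm with probability at least $1/2$. The regret is then $\Omega(\sqrt T\log T)$. Assume from now on that $\epsilon$ lies between these two values. All $o(1)$ terms below are uniform over this range.

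Fix an integer $h\ge3$, and run the cascade with $M_1=t_0=\lfloor\log(1/\epsilon)/(4\epsilon)\rfloor$.

\emph{An arm that receives $n\ge h^2/\epsilon$ offers costs almost one.} The quantity $c(n)$ is the expected number of zeros among the first $N(n)$ outcomes, so $c(n)\ge\Prob(N(n)\ge F)$. Until its first zero the arm accepts with probability at least $\epsilon$. Given $F\le h$, the number of offers needed for $F$ plays therefore has mean at most $h/\epsilon$. By Markov's inequality,
\begin{equation}\label{eq:one}
c(n)\ge1-\frac1{h+1}-\frac1h\ge1-\frac2h.
\end{equation}

\emph{Many arms receive that many offers.} The posterior probability $p_j$ is largest after $j$ successes, so $p_j\le1-(1-\epsilon)^{j+1}\le(j+1)\epsilon$. The variable $(N(n)+1)(N(n)+2)$ equals 6 at $n=1$. At each later offer it grows by $2(N+2)$ with probability at most $(N+1)\epsilon$, and otherwise stays the same. It follows that
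\[
\E N(t_0)^2\le6(1+2\epsilon)^{t_0}\le6\epsilon^{-1/2}.
\]
So the martingale differences $\xi_a=M_{a+1}-\E[M_{a+1}\mid M_1,\ldots,M_a]$ have variance at most $6\epsilon^{-1/2}$. By \eqref{eq:drift}, $M_{a+1}\ge(1-\epsilon)M_a-1+\xi_a$, and iterating gives
\[
M_{a+1}\ge(1-\epsilon)^at_0-\frac1\epsilon+\sum_{j=1}^a(1-\epsilon)^{a-j}\xi_j.
\]
The sum has variance at most $6\epsilon^{-3/2}$. By Chebyshev's inequality,
\[
\Prob(M_{a+1}\ge h^2/\epsilon)\ge1-6\sqrt\epsilon\qquad\text{whenever }(1-\epsilon)^at_0\ge(h^2+2)/\epsilon.
\]
Since $\log(\epsilon t_0)=\Lambda+O(1)$, there are $(1+o(1))\Lambda/\epsilon$ such indices $a$.

Together with \eqref{eq:one}, this shows that $\E\sum_{t<t_0}\Delta_{A_t}\ge(1-2/h-o(1))\Lambda/\epsilon$. Now $D\ge\Delta-\epsilon$, $\epsilon t_0=o(\Lambda/\epsilon)$ and $\alpha^{t_0}\to1$. So \eqref{eq:split} gives
\[
\Reg(\epsilon)\ge\frac{\epsilon T}2+\Big(1-\frac2h-o(1)\Big)\frac\Lambda\epsilon
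\ge\sqrt{2\Big(1-\frac2h-o(1)\Big)T\Lambda}.
\]
Let $T\to\infty$ and then $h\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}: The General Regret Bound}

The satisfactory level is now unknown, so we combine tests at all levels into a lower confidence bound on an action's mean loss. Fix $\eta\in(0,1/4]$. For each integer $j\ge0$ with $\eta_j:=2^j\eta\le1/2$, put $b_j=1+(j+1)/\eta_j$. Given iid losses in $[0,1]$ with mean $m$, set $\ell_0=0$ and
\[
\ell_n=\max_j\max_{1\le k\le n}\frac{(L_k-b_j)_+}{(1+\eta_j)k}.
\]

\begin{lemma}\label{lem:index}
We have $\E\sup_n\ell_n\le(1+\eta/4)m$ and $\E\sum_{n\ge0}\big((1-2\eta)m-\ell_n\big)_+\le12/\eta$.
\end{lemma}

\begin{proof}
Both claims are trivial if $m=0$. Let $Z_j=\sup_k(L_k-b_j)/k$. Then
\[
\sup_n\ell_n\le m+\sum_j\big(Z_j-(1+\eta_j)m\big)_+.
\]
By Lemma~\ref{lem:test}(ii) and $1+2\eta_j\ge4^{\eta_j}$, the $j$th term has mean at most
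\[
\int_{m\eta_j}^\infty\Big(1+\frac{2s}m\Big)^{-b_j}ds=\frac{m(1+2\eta_j)^{1-b_j}}{2(b_j-1)}\le\frac{m\eta_j}2\,4^{-(j+1)}=\frac{m\eta}8\,2^{-j}.
\]
Summing over $j$ proves the first claim.

The sum in the second claim equals $\int_0^{(1-2\eta)m}\#\{n\ge0:\ell_n<y\}\,dy$. The largest $\eta_j$ exceeds $1/4$, so the intervals $I_j=\big((1-4\eta_j)m,(1-2\eta_j)m\big]$ cover the range of integration. For positive $y\in I_j$, the integrand is at most $\tau((1+\eta_j)y,b_j)$, and $m-(1+\eta_j)y\ge m\eta_j$. The interval $I_j$ has length $2m\eta_j$. By Lemma~\ref{lem:test}(i), its expected contribution is at most $2(b_j+1)\le2(j+2)/\eta_j$. Since $\sum_{j\ge0}(j+2)2^{-j}=6$, the total is at most $12/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
When an action $a$ is first selected, generate its whole future outcome sequence. Given $\theta$ and the past, its losses are iid with mean $m_a=1-\mu(a,\theta)$. Let $U_t(a)$ be the value of $\ell_n$ computed from the $n$ losses of $a$ observed before period $t$. Thus $U_t$ is determined by $\hist$ and vanishes on actions not yet played. Put $U_t(\tilde A)=0$ if $\tilde A$ does not exist.

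Given $\theta$, whether an action is $\tilde A$ is decided when it is first selected, before its outcomes are generated. Also $m_{\tilde A}\le1-R^*+\epsilon$. So \eqref{eq:match} and the first part of Lemma~\ref{lem:index} give
\[
\E\,U_t(A_t)=\E\,U_t(\tilde A)\le(1+\eta/4)v.
\]
Let $t_k$ be the period in which the $k$th distinct action is first played, or $\infty$ if there is none. Then $\kappa=\sum_k\E\alpha^{t_k}$. Every play of that action has discount factor at most $\alpha^{t_k}$, so the second part of the lemma gives
\[
\E\sum_t\alpha^t\big((1-2\eta)m_{A_t}-U_t(A_t)\big)\le12\kappa/\eta.
\]
Write $V=\E\sum_t\alpha^tm_{A_t}$. We have shown that $(1-2\eta)V\le(1+\eta/4)vT+12\kappa/\eta$. Since $\eta\le1/4$,
\[
\Reg(\epsilon)-\epsilon T=V-vT\le5\eta vT+24\kappa/\eta.
\]
With $\eta=\min\{1/4,\sqrt{24\kappa/(5vT)}\}$, the right side is at most $2\sqrt{120\,v\kappa T}+96\kappa$.
\end{proof}

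\section{Proof of Theorem \ref{thm:main}: The Upper Bound}

\begin{proof}
Since $\Delta\le\epsilon+D$, equation \eqref{eq:sum} and Lemmas~\ref{lem:onearm} and~\ref{lem:cascade} give
\[
\Reg(\epsilon)\le\epsilon T+\sum_a\E\Big[3\cdot\one\{M_a\ge1\}+2.4\sqrt{v\delta M_a}\Big]\le\epsilon T+3\kappa+4.8\sqrt{vT/\delta}.
\]
The two bounds on $\kappa$ are Lemmas~\ref{lem:cascade} and~\ref{lem:free}.

Let $R^*=1$. Using $5\sqrt{\epsilon T/\delta}\le\epsilon T+6.25/\delta$ in \eqref{eq:main},
\[
\Reg(\epsilon)\le2\epsilon T+\frac{9.25+3\log(1+\delta T)}\delta.
\]
If $\delta T\ge2$, then $9.25\le9\log(1+\delta T)$, which gives \eqref{eq:new}. If $\delta T<2$, then $\Reg(\epsilon)\le T\le2\log(1+\delta T)/\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: The Lower Bound}

\begin{proof}
We place two nearly identical types of arm on either side of the threshold. For small $\eta>0$, let the prior have
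\begin{itemize}
\item mass $\eta$ spread uniformly on $[0,1]$,
\item mass $\delta-\eta\epsilon$ at $1-\epsilon$ and mass $\delta$ at $1-\epsilon-\eta$,
\item the remaining mass at $0$.
\end{itemize}
Then the support is $[0,1]$, $\delta(\epsilon)=\delta$ and $\E\Delta\ge1/3$.

Every finite binary string has positive probability under the mean $1-\epsilon$. Given any such string, the posterior probability of $G$ therefore tends to a limit of at most $1/2$ as $\eta\to0$. There are finitely many strings of length at most $t_0=\lceil T\rceil$, so Lemma~\ref{lem:open} applies for small $\eta$. It gives $24\,\Reg(\epsilon)\ge\log(1+\delta T)/\delta$.

Also $\Prob(\Delta<\epsilon)=\eta\epsilon$. By \eqref{eq:class}, $\Reg(\epsilon)\ge\epsilon T(1-\eta\epsilon/\delta)$, so $2\,\Reg(\epsilon)\ge\epsilon T$ for small $\eta$. Add the two inequalities.
\end{proof}

\section{Proof of Theorem \ref{thm:bernoulli}: Comparison for Bernoulli Arms}

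We first reduce $\Opt$ to a problem about one arm. Define
\[
\rho=\inf_\tau\frac{\E[\Delta(1-\alpha^\tau)]}{\E[1-\alpha^\tau]},
\]
where $\tau$ ranges over nonrandomized tests. Thus $R^*-\rho$ is the Gittins index of a fresh arm. The next lemma is a standard part of index theory \cite{gittins,weber}, and we include its short proof.

\begin{lemma}\label{lem:gittins}
In any infinitely-armed bandit, $\Opt\ge\rho T$.
\end{lemma}

\begin{proof}
Fix a policy and an arm $a$. Condition on the policy's randomness and on the outcome sequences of all other arms. Let $t_n$ be the period of the $(n+1)$th play of $a$, or $\infty$ if there is none. Then $w_n=\alpha^{t_n-n}$ is nonincreasing in $n$ and depends only on the first $n$ outcomes of $a$. For $u\in(0,1)$, the variable $\tau_u=\min\{n\ge0:w_n\le u\}$ is either identically zero or a test. Moreover,
\[
\sum_n\alpha^{t_n}=\int_0^1\sum_{n<\tau_u}\alpha^n\,du=T\int_0^1(1-\alpha^{\tau_u})\,du.
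\]
Hence $\E[(\Delta_a-\rho)\sum_n\alpha^{t_n}]\ge0$. Sum over $a$.
\end{proof}

\begin{proof}[Proof of part (a)]
We claim that $1/\delta\le2+\epsilon T$. This is clear if $\epsilon\ge1$, so let $\epsilon<1$. By Lemma~\ref{lem:gittins}, $\epsilon>2\rho$. So there is a nonrandomized test $\tau$ for which $g=\E[1-\alpha^\tau\mid\Delta]$ satisfies $\E[\Delta g]\le\epsilon\,\E g/2$. Let $k\in\{1,\ldots,\infty\}$ be the value of $\tau$ on the all-ones sequence. Put $r=\alpha(1-\epsilon)$ and $q=1-r^k>0$.

On $G$ we have $\E[\alpha^\tau\mid\Delta]\ge r^k$, so $g\le q$. Therefore $\E g\le\delta q+\E[\Delta g]/\epsilon\le\delta q+\E g/2$, and
\begin{equation}\label{eq:above}
\E[\Delta g]\le\epsilon\delta q.
\end{equation}
Let $F$ be the index of the first zero. Then $\tau\ge F\wedge k$, so
\[
T\Delta g\ge\Delta\sum_{0\le n<k}\alpha^n(1-\Delta)^n=\E\big[\alpha^{F-1}\one\{F\le k\}\mid\Delta\big].
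\]
The right side is nondecreasing in $\Delta$, because $F$ is stochastically decreasing in $\Delta$. On $G^c$ it is thus at least $\epsilon q/(1-r)$. Since $1-r\le\epsilon+1/T$, we get
\[
\E[\Delta g]\ge\frac{(1-\delta)\epsilon q}{1+\epsilon T}.
\]
Comparing with \eqref{eq:above} proves the claim.

Since $\epsilon T=2(\Opt+1)$, the claim gives $1/\delta\le4(\Opt+1)$. By Theorem~\ref{thm:main},
\[
\Reg(\epsilon)\le\big(4+48\log(1+T)\big)(\Opt+1)\le54\log(1+T)\,(\Opt+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $d=T^{-1/4}$, $x=T^{-1/2}$ and $t_0=\lfloor1/(2x)\rfloor$. The prior has mass $d$ at $1$, mass $d$ at $1-x$, mass $\eta\le d/2$ spread uniformly on $[0,1]$, and the rest at $0$. For large $T$ we have $\E\Delta\ge1/3$. The policy that moves to a new arm after each zero sees $(1-d)/d$ zeros in expectation. Hence $\Opt+1\le T^{1/4}$.

If $\epsilon\ge x$, then $\delta\ge2d$, while $\Prob(\Delta<x)\le3d/2$. By \eqref{eq:class}, $\Reg(\epsilon)\ge xT/4=\sqrt T/4$.

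If $\epsilon<x$, then $G\subset\{\Delta<x\}$ and $\delta\le2d$. Consider the posterior probability of $\{\Delta<x\}$ as $\eta\to0$. After a string containing a zero, it tends to $0$. After $j\le t_0$ ones, with $j\ge1$, it tends to $1/(1+(1-x)^j)\le2/3$. So for one small $\eta$, Lemma~\ref{lem:open} applies to all $\epsilon<x$. Its bound is decreasing in $\delta$, which gives
\[
\Reg(\epsilon)\ge\frac{\log(1+4dt_0)}{48d}=\Omega(T^{1/4}\log T).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:mlr}: Comparison under Monotone Likelihood Ratios}

We use the optimal rule for abandoning an arm to build both the tolerance and the test. In this section $\theta$ is the mean of a generic arm.

\begin{lemma}\label{lem:monotone}
The infimum defining $\rho$ is attained by a test $\tau$ for which $g(s)=\E[1-\alpha^\tau\mid\theta=s]$ is nondecreasing in $s$.
\end{lemma}

\begin{proof}
Consider maximizing $\E\sum_{0\le n<\tau}\alpha^n(\rho-\Delta)=T\,\E[(\rho-\Delta)(1-\alpha^\tau)]$ over tests. By the definition of $\rho$, the supremum is zero. This is a discounted stopping problem with bounded rewards. It is solved by $\tau=\min\{n\ge1:Q_n\le0\}$, where $(Q_n)$ is the bounded solution of
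\[
Q_n(y_1,\ldots,y_n)=\E\big[\rho-\Delta+\alpha\,Q_{n+1}(y_1,\ldots,y_n,Y_{n+1})_+\ \big|\ y_1,\ldots,y_n\big]
\]
and $Y_{n+1}$ is the arm's next outcome. This $\tau$ attains $\rho$.

Increasing an observation $y_i$ multiplies the posterior density of $\theta$ by a nondecreasing function, and so makes $\theta$ stochastically larger. The law with density $f_s$ is stochastically increasing in $s$, so $Y_{n+1}$ also becomes stochastically larger. By value iteration starting from zero, each $Q_n$ is nondecreasing in every argument. Hence $\tau$ is nondecreasing in every outcome, and $g$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mlr}]
Take $\tau$ and $g$ from Lemma~\ref{lem:monotone}. Write $\bar g=\E g(\theta)$ and $\lambda=1+\log T$. Then $1/T\le g\le1$ and $\E[\Delta g(\theta)]=\rho\bar g$. If $\rho=0$, then $\Delta=0$ almost surely and there is nothing to prove.

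\emph{The tolerance.} Let $S$ be the set of parameter values in $[R^*-2\rho,R^*]$, and let $B=\sup_{s\in S}g(s)\Prob(\theta\ge s)$. For $u\in(0,1)$,
\[
\Prob(\theta\in S,\ g(\theta)>u)\le\sup_{s\in S:\,g(s)>u}\Prob(\theta\ge s)\le\frac B{\max(u,1/T)},
\]
where an empty supremum is zero. Markov's inequality and integration over $u$ give
\[
\bar g/2\le\E[g(\theta)\one\{\theta\in S\}]\le B\lambda.
\]
Choose $s\in S$ with $g(s)\Prob(\theta\ge s)\ge B/2$, and put $\epsilon=R^*-s$ and $\gamma=g(s)$. Then $\epsilon\le2\rho$ and $\gamma\delta\ge\bar g/(4\lambda)>0$.

\emph{The test.} Let $h=\lfloor\lambda/\gamma\rfloor$, so that $\log T\le h\gamma\le\lambda$. The test $\sigma$ runs in rounds. In each round it applies $\tau$ to the outcomes not yet used, and draws an independent copy $H'$ of $H$. If $\tau<H'$, the round is completed. Otherwise $\sigma=\infty$. The test stops when $h$ rounds are completed.

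Given $\theta$, we have $\Prob(\tau\ge H')=g(\theta)$ and $\E[\tau\wedge H']=Tg(\theta)$. Each round adds at most $(\tau\wedge H')+n\one\{\tau\ge H'\}$ to $\sigma\wedge n$. Also $g(\theta)\ge\gamma$ on $G$. Hence
\[
\E[\sigma\wedge n\mid\theta]\le h(T+n)g(\theta),\qquad\Prob(\sigma<\infty\mid G)\le(1-\gamma)^h\le1/T.
\]
Apply Lemma~\ref{lem:convert} with $\sigma_x=\sigma$ for all $x$, and use $D\le\Delta$ and $h\bar g\le4\lambda^2\delta$:
\[
\E[DN(n)]\le h(T+n)\rho\bar g+\frac{n\delta}T\le4\lambda^2\rho\delta(T+n)+\frac{n\delta}T.
\]

\emph{Summing over arms.} Lemma~\ref{lem:cascade} gives $\sum_a\E M_a\le T/\delta$ and $\delta\kappa\le1+\log(1+T)\le2\lambda$. Neither that lemma nor Lemma~\ref{lem:convert} needs bounded rewards. By \eqref{eq:sum},
\[
\Reg(\epsilon)\le\epsilon T+4\lambda^2\rho T(\delta\kappa+1)+1\le14\lambda^3\rho T+1.
\]
Lemma~\ref{lem:gittins} gives $\rho T\le\Opt$, which completes the proof.
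\end{proof}

\end{document}
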